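\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\hypersetup{colorlinks=true,citecolor=blue,linkcolor=blue}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\DeclareMathOperator*{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}_{\Omega}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bone}{\mathbf{1}}

\title{A Short Proof of Local Strong Convexity for\\ Nonlinear Inductive Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonlinear inductive matrix completion predicts a rating by passing the user's features and the item's features through one-layer networks and taking the inner product of the outputs. Zhong, Song, Jain and Dhillon showed that, for Gaussian features and sigmoid or tanh activation, the empirical squared loss has a positive definite Hessian near the true parameters. We give a short, elementary proof of their theorem. The population bound comes from restricting to lines on which only one neuron varies. There it reduces to the linear independence of five functions of one variable. The empirical bound comes from splitting the observed pairs into matchings. The argument needs no reduction to orthogonal weights, no numerically evaluated moments and no matrix concentration inequality. It also gives a larger neighborhood and a better dependence on the condition number. For failure probability $d^{-t}$ in dimension $d$, our theorem implies the original statement for all $1<t\le d\log d$. For larger $t$ it asks for a number of ratings quadratic in $t$. A counterexample shows that the original statement is false when $t$ is a large multiple of $d\log d$.
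\end{abstract}

\section{Introduction}
A recommendation system often has to rate users and items for which it has features but no past ratings. Inductive matrix completion (IMC) \cite{JD13} does so with the bilinear model $\langle U^\top x,V^\top y\rangle$, where $x$ and $y$ are the two feature vectors. Its nonlinear version (NIMC), studied by Zhong, Song, Jain and Dhillon \cite{ZSJD18,ZSJD19}, uses $\langle\phi(U^\top x),\phi(V^\top y)\rangle$ for an activation function $\phi$. Their main theorem \cite[Theorem 3.2]{ZSJD18} bounds the Hessian of the empirical risk from below near the true parameters, for sigmoid and tanh. Their convergence and recovery guarantees rest on it.

The original proof has four stages. It expands the population Hessian for orthogonal weights in Gaussian moments of $\phi$, completes squares, and evaluates the remaining constant numerically. It passes to general weights by comparing $k$-dimensional Gaussian densities. It moves from the true parameters to a nearby point, one block of the Hessian at a time. Finally, it treats the sampling of the features and of the observed pairs by separate matrix Bernstein bounds, which require truncation and further estimates of empirical second moments.

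In this paper we replace these stages by two steps. First, since the weight vectors are linearly independent, we can move $x$ along a line that changes the input of just one neuron. On such a line, every derivative of the prediction with respect to the parameters is a combination of
\[
1,\qquad s,\qquad \phi(s),\qquad \phi'(s),\qquad s\phi'(s),
\]
and only the chosen neuron contributes to the last two. The five functions are linearly independent, so this contribution cannot be cancelled. The argument applies directly to non-orthogonal weights, and directly at the point where the Hessian is wanted. Second, we fix the graph of observed pairs and split it into matchings. The samples in a matching are independent, so a scalar Chernoff bound and a net control the whole Hessian at once.

We also deduce the local convergence theorem \cite[Theorem 3.3]{ZSJD18} in a few lines. We do not revisit the tensor initialization of that paper or its separate theorem for ReLU.

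\subsection{Related work}
{\em Inductive matrix completion}: The proof in \cite{ZSJD18} builds on the analysis of one-hidden-layer networks in \cite{ZSJ+17}. The closest later work we know is that of Na, Luo, Yang, Wang and Kolar \cite{NLY+20}, who treat a semiparametric version of NIMC with a pseudo-likelihood loss. They too start from the population Hessian at the true parameters. For their loss they already obtain the dependence $d\log d$ on the dimension.

{\em Neural networks and ridge functions}: Removing ridge functions from a sum by moving orthogonally to their directions is a classical device; see \cite{DS84,BP99}. Our first step is a quantitative use of it under the Gaussian measure. Zhou, Ge and Jin \cite{ZGJ21} also isolate a neuron by integrating over a slab around its hyperplane, in their case for a non-smooth activation. Grohs and Tr\"odler \cite{GT26} characterize when the parameter derivatives of a deep tanh network are linearly independent. That result is qualitative, whereas here the dependence on dimension and conditioning is the issue.

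{\em Dependent samples}: Writing a dependent sum as an average of independent sums goes back to Hoeffding \cite{Hoe63}, and the use of colorings for this purpose is developed by Janson \cite{Jan04}. Ke \cite{Ke26} gives the edge-coloring form for incomplete U-statistics. Our second step is this known method, and we include the short proof of the version we need.

{\bf Notations.} The symbols $\|\cdot\|$ and $\|\cdot\|_F$ denote the Euclidean or spectral norm and the Frobenius norm, and $\sigma_1\ge\sigma_2\ge\cdots$ are singular values. The letters $c,C$ are positive absolute constants that may change between occurrences. As in \cite{ZSJD18}, the width $k$ is regarded as a constant: $\lesssim$ and $\gtrsim$ hide factors that depend only on $k$, and do so polynomially. In a hypothesis, the hidden factor is taken sufficiently small or large.

{\bf Roadmap.} Section~\ref{sec:form} sets up the model and Section~\ref{sec:main} states the results. Appendices~\ref{app:sketch}--\ref{app:emp} contain the complete proofs of the two theorems. Appendix~\ref{app:counter} proves the counterexample and is not used elsewhere.

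\section{Problem Formulation}\label{sec:form}
We work under the assumptions of \cite{ZSJD18}. Let $\phi$ be the sigmoid $1/(1+e^{-s})$ or $\tanh s$. For $\theta=(U,V)$, where $U,V\in\R^{d\times k}$ have columns $u_i,v_i$, put
\[
g_\theta(x,y)=\sum_{i=1}^k\phi(u_i^\top x)\,\phi(v_i^\top y).
\]
Ratings are generated by $g_{\theta^*}$, where $\theta^*=(U^*,V^*)$, $k\le d$ and $\sigma_k(U^*)=\sigma_k(V^*)=1$. We take $d\ge2$, since a probability bound $1-d^{-t}$ says nothing for $d=1$.

There are $n_1$ users and $n_2$ items, with independent $\mathcal N(0,I_d)$ feature vectors. Independently of the features, $m$ user--item pairs are drawn uniformly with replacement. Let $\Omega$ be the resulting multiset of feature pairs, so that $|\Omega|=m$, and let $\hE$ denote the average over $\Omega$. Population expectations are over independent $x,y\sim\mathcal N(0,I_d)$. The empirical risk is
\begin{equation}\label{eq:risk}
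f_\Omega(\theta)=\tfrac12\,\hE\big[(g_\theta(x,y)-g_{\theta^*}(x,y))^2\big].
\end{equation}
This is the normalization used in the proofs of \cite{ZSJD18}. Passing to the unnormalized sum multiplies the Hessian by $2m$, which only improves a positive lower bound.

\section{Main Results}\label{sec:main}
We first state the Hessian bound and its consequence for gradient descent. We then explain the dependence on the failure probability.

\subsection{Local Geometry and Local Linear Convergence}
\begin{definition}[\cite{ZSJD18}]
Let $\kappa$ be the larger of the two values of $\sigma_1/\sigma_k$ for $U^*$ and $V^*$. Let $\lambda$ be the larger of the two values of $\prod_{i=1}^k(\sigma_1/\sigma_i)$.
\end{definition}
Thus $\lambda\ge\kappa\ge1$. We need $\lambda$ only for comparison.

\begin{theorem}[Positive Definiteness of the Hessian]\label{thm:main}
Fix $t>1$ and $\theta=(U,V)$, and suppose that
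\begin{equation}\label{eq:hyp}
n_1,n_2\gtrsim t\kappa^2d\log d,\qquad
|\Omega|\gtrsim t\kappa^3(d+t)\log d,\qquad
\|U-U^*\|+\|V-V^*\|\lesssim 1/\kappa .
\end{equation}
Then, with probability at least $1-d^{-t}$,
\[
M_lI\preceq\nabla^2f_\Omega(\theta)\preceq M_uI,
\qquad\text{where}\quad M_l=\frac{c}{k\kappa^3},\quad M_u=Ck .
\]
\end{theorem}

{\bf Remark.} Theorem 3.2 of \cite{ZSJD18} assumes
\begin{equation}\label{eq:old}
n_1,n_2,|\Omega|\gtrsim t\lambda^4\kappa^2d\log^2d,\qquad
\|U-U^*\|+\|V-V^*\|\lesssim 1/(\lambda^2\kappa),
\end{equation}
and concludes that the smallest eigenvalue is $\gtrsim1/(\lambda^2\kappa)$ with the same probability. Since $\lambda\ge\kappa$, our conclusion implies that one, and \eqref{eq:old} implies \eqref{eq:hyp} whenever $t\le d\log d$. Larger $t$ is discussed in Section~\ref{sec:larget}. The power $\kappa^{-3}$ is the correct one. For $U^*=V^*=[\kappa e_1,e_2]$, the population Hessian at $\theta^*$, in the direction that moves $u_1$ along $e_1$, is at most $\E_{\zeta\sim\mathcal N(0,1)}[\zeta^2\phi'(\kappa\zeta)^2]\le\kappa^{-3}\int_{\R}s^2\phi'(s)^2\,\mathrm ds$.

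\begin{theorem}[Local Linear Convergence]\label{thm:gd}
Assume \eqref{eq:hyp}, with $\theta$ independent of the sample, and let $\theta^+=\theta-\nabla f_\Omega(\theta)/M_u$. Then, with probability at least $1-d^{-t}$,
\[
\|\theta^+-\theta^*\|_F\le(1-M_l/M_u)\,\|\theta-\theta^*\|_F .
\]
\end{theorem}

{\bf Remark.} If $\|\theta-\theta^*\|_F\lesssim1/\kappa$, then on this event $\theta^+$ lies in the same ball, so the step can be repeated with a fresh sample. Any initialization that reaches the neighborhood in \eqref{eq:old} also reaches ours.

\subsection{Very Small Failure Probabilities}\label{sec:larget}
The theorem of \cite{ZSJD18} is stated for every $t>1$. In that generality it needs a correction, whatever constants are chosen in \eqref{eq:old}. One user with a very long feature vector and many ratings can create negative curvature.

\begin{proposition}[Counterexample for Large $t$]\label{prop:counter}
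Let $k=1$, $U^*=V^*=V=e_1$ and $U=(1+\rho)e_1$, so that $\lambda=\kappa=1$. For every $\rho\in(0,1]$ and $C_0>0$ there is $B>0$ with the following property. If $d$ is large enough, $t=Bd\log d$ and $n_1=n_2=|\Omega|=\lceil C_0td\log^2d\rceil$, then $\nabla^2f_\Omega(U,V)$ has a negative eigenvalue with probability greater than $d^{-t}$.
\end{proposition}

{\bf Remark.} So the range $t\le d\log d$, in which Theorem~\ref{thm:main} gives the original statement unchanged, is up to a constant factor the whole range in which that statement holds for all $U^*,V^*$. A term quadratic in $t$ also arises in the original proof: the truncation level in \cite[Lemma E.4]{ZSJD18} is proportional to $t$, and the Bernstein bound multiplies it by $t$ again.

\section{Conclusion}
Local strong convexity of NIMC with sigmoid or tanh activation follows from one fact about functions of a single variable, together with a scalar concentration bound on matchings. This route removes the product $\lambda$ of singular value ratios from the sample size, the radius and the curvature, and it gives the sharp order $\kappa^{-3}$ for the curvature. We have not tried to optimize the sample size or the radius.

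\appendix
\section*{Appendix}

\section{Proof Sketch and Notation}\label{app:sketch}
Write $\rho=\|U-U^*\|+\|V-V^*\|$. In Appendices~\ref{app:sketch}--\ref{app:emp} we assume $\rho\le1/2$. Then all singular values of $U$ and $V$, and hence all their column norms, lie in $[1/2,2\kappa]$.

Let $h=(a_1,\dots,a_k,b_1,\dots,b_k)\in\R^{2kd}$ be a direction in parameter space, and put $z_i=u_i^\top x$ and $w_i=v_i^\top y$. The first two derivatives of $g_\theta(x,y)$ in direction $h$ are
\begin{align*}
D_1&=\sum_{i=1}^k\Big[\phi'(z_i)\phi(w_i)\,a_i^\top x+\phi(z_i)\phi'(w_i)\,b_i^\top y\Big],\\
D_2&=\sum_{i=1}^k\Big[\phi''(z_i)\phi(w_i)(a_i^\top x)^2+2\phi'(z_i)\phi'(w_i)(a_i^\top x)(b_i^\top y)+\phi(z_i)\phi''(w_i)(b_i^\top y)^2\Big].
\end{align*}
With the residual $r=g_\theta-g_{\theta^*}$, differentiating \eqref{eq:risk} twice gives
\[
h^\top\nabla^2f_\Omega(\theta)\,h=\hE[Q_\theta(h)],\qquad Q_\theta(h):=D_1^2+rD_2 .
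\]
For each $(x,y)$, this $Q_\theta$ is a quadratic form in $h$.

Changing the length of a long weight vector has little effect on its neuron. We therefore measure $h$ in a norm that discounts such changes:
\[
\|a\|_u^2:=\min_{\alpha\in\R}\big(\alpha^2+\|a-\alpha u\|^2\big)=\|a\|^2-\frac{(u^\top a)^2}{1+\|u\|^2},
\qquad
\|h\|_\theta^2:=\sum_{i=1}^k\big(\|a_i\|_{u_i}^2+\|b_i\|_{v_i}^2\big).
\]
This norm comes from an inner product. Since $\|a\|^2/(1+\|u\|^2)\le\|a\|_u^2\le\|a\|^2$,
\begin{equation}\label{eq:norms}
\|h\|^2/(5\kappa^2)\le\|h\|_\theta^2\le\|h\|^2 .
\end{equation}

Appendix~\ref{app:pop} shows that, when $\|h\|_\theta=1$, the variable $Q_\theta(h)$ has mean $\gtrsim1/\kappa$ and an exponential tail. Appendix~\ref{app:emp} deduces both theorems from these two properties.

\section{Positive Definiteness of the Population Hessian}\label{app:pop}
Both activations are real analytic, satisfy $|\phi|\le1$ and $0<\phi'\le1$, and have $\phi'$ and $\phi''$ decaying exponentially at $\pm\infty$.

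\begin{lemma}\label{lem:five}
For all real $\gamma_1,\dots,\gamma_5$,
\[
\int_{-1}^1\big(\gamma_1+\gamma_2s+\gamma_3\phi(s)+\gamma_4\phi'(s)+\gamma_5s\phi'(s)\big)^2\,\mathrm ds\ \ge\ c\,(\gamma_4^2+\gamma_5^2).
\]
\end{lemma}
\begin{proof}
It suffices to show that the five functions are linearly independent on $[-1,1]$, for then their Gram matrix is a fixed positive definite matrix. A combination that vanishes on $[-1,1]$ vanishes on $\R$ by analyticity. As $s\to\pm\infty$, the last two functions tend to $0$ and $\phi$ tends to two different finite limits. Hence $\gamma_2=0$, and then $\gamma_1=\gamma_3=0$. What remains is $(\gamma_4+\gamma_5s)\phi'(s)\equiv0$, and $\phi'>0$ gives $\gamma_4=\gamma_5=0$.
\end{proof}

\begin{lemma}[One Neuron at a Time]\label{lem:line}
For every $h$, we have $\E[D_1^2]\ge c\,\|h\|_\theta^2/(k\kappa)$.
\end{lemma}
\begin{proof}
Fix $i$, abbreviate $u=u_i$ and $a=a_i$, and write $a=\alpha u+a_\perp$ with $a_\perp\perp u$. Let $p$ be the $i$-th column of $U(U^\top U)^{-1}$. Then
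\[
u^\top p=1,\qquad u_j^\top p=0\quad(j\ne i),\qquad \|p\|\le1/\sigma_k(U)\le2 .
\]
Every $x$ is uniquely of the form $\xi+sp$ with $\xi\in u^\perp$ and $s\in\R$. In these coordinates $z_i=s$, and $z_j$ does not depend on $s$ for $j\ne i$. So the terms of $D_1$ with $j\neq i$ are affine in $s$, and
\begin{equation}\label{eq:line}
D_1(\xi+sp,y)=\gamma_1+\gamma_2s+\gamma_3\phi(s)+\phi(w_i)\big[(a^\top\xi)\,\phi'(s)+(a^\top p)\,s\phi'(s)\big],
\end{equation}
where $\gamma_1,\gamma_2,\gamma_3$ depend on $\xi$ and $y$ but not on $s$.

The component of $p$ along $u$ has length $1/\|u\|$, so $\mathrm dx=\mathrm d\xi\,\mathrm ds/\|u\|$. If $|s|\le1$ and $|p^\top\xi|\le4$, then $\|\xi+sp\|^2\le\|\xi\|^2+12$. Restrict the Gaussian integral to this region and apply Lemma~\ref{lem:five} to \eqref{eq:line}. With $\xi$ now a standard Gaussian vector in $u^\perp$, independent of $y$, we get
\begin{align*}
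\E[D_1^2]&\ge\frac{e^{-6}}{\sqrt{2\pi}\,\|u\|}\E_{\xi,y}\Big[\bone_{|p^\top\xi|\le4}\int_{-1}^1D_1(\xi+sp,y)^2\,\mathrm ds\Big]\\
&\ge\frac c\kappa\,\E_y\big[\phi(w_i)^2\big]\,\E_\xi\Big[\bone_{|p^\top\xi|\le4}\big((a^\top\xi)^2+(a^\top p)^2\big)\Big].
\end{align*}
Since $\|v_i\|\ge1/2$, we have $\E[\phi(w_i)^2]\ge\phi(1/2)^2\Pr[w_i\ge1/2]\ge c$. Also $\Pr[|a^\top\xi|\ge\|a_\perp\|]\ge0.3$ and $\Pr[|p^\top\xi|>4]\le0.05$, so the last expectation is at least $\frac14(\|a_\perp\|^2+(a^\top p)^2)$. Finally, $\alpha=a^\top p-a_\perp^\top p$ gives
\[
\|a\|_u^2\le\alpha^2+\|a_\perp\|^2\le2(a^\top p)^2+9\|a_\perp\|^2 .
\]
Hence $\E[D_1^2]\ge(c/\kappa)\|a_i\|_{u_i}^2$. Exchanging users and items gives $\E[D_1^2]\ge(c/\kappa)\|b_i\|_{v_i}^2$. The average of these $2k$ inequalities is the claim.
\end{proof}

\begin{lemma}[Mean and Tail]\label{lem:pop}
There are $\mu=c/(k\kappa)$ and $K=Ck$ such that, if $\rho\le c/(k^2\kappa)$, then
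\begin{equation}\label{eq:two}
\E[Q_\theta(h)]\ge\mu\quad\text{and}\quad\E\big[e^{|Q_\theta(h)|/K}\big]\le2
\qquad\text{whenever }\|h\|_\theta=1 .
\end{equation}
\end{lemma}
\begin{proof}
Write $a_i=\alpha_iu_i+\tilde a_i$ and $b_i=\beta_iv_i+\tilde b_i$, where $\alpha_i,\beta_i$ attain the minima that define $\|h\|_\theta$. Put
\[
S=\sum_{i=1}^k\big[\alpha_i^2+(\tilde a_i^\top x)^2+\beta_i^2+(\tilde b_i^\top y)^2\big].
\]
The weights $\alpha_i^2,\|\tilde a_i\|^2,\beta_i^2,\|\tilde b_i\|^2$ sum to $1$, so $S$ is a convex combination of the constant $1$ and squares of standard Gaussians. By Jensen's inequality, $\E[S^2]\le3$ and $\E[e^{S/4}]\le\sqrt2$.

We have $|a_i^\top x|\le(1+|z_i|)(|\alpha_i|+|\tilde a_i^\top x|)$, and likewise for $b_i^\top y$. The functions $(1+|s|)\phi'(s)$ and $(1+|s|)^2\phi''(s)$ are bounded, so Cauchy--Schwarz gives
\[
D_1^2\le CkS,\qquad |D_2|\le CS .
\]
As $|r|\le2k$, it follows that $|Q_\theta(h)|\le CkS$, which proves the second claim.

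Since $\phi$ is bounded by $1$ and $1$-Lipschitz, $|r|\le\sum_i\big(|(u_i-u_i^*)^\top x|+|(v_i-v_i^*)^\top y|\big)$. Thus $\E[r^2]^{1/2}\le k\rho$, and $|\E[rD_2]|\le Ck\rho$ by Cauchy--Schwarz. For $\rho\le c/(k^2\kappa)$ this is at most half the bound in Lemma~\ref{lem:line}, which proves the first claim.
\end{proof}

\section{Positive Definiteness of the Empirical Hessian}\label{app:emp}
View the $m$ observed pairs as the edges of a bipartite multigraph on users and items, and let $\Delta$ be its maximum degree. This graph is independent of the features. We use one standard fact.

\begin{fact}[{\cite[Lemmas 5.2 and 5.4]{Ver12}}]\label{fact:net}
The unit sphere of an $N$-dimensional real inner product space has a subset $\mathcal T$ of at most $9^N$ points such that $\sup_{\|h\|=1}|P(h)|\le2\max_{h\in\mathcal T}|P(h)|$ for every quadratic form $P$.
\end{fact}

\begin{lemma}[Concentration by Matchings]\label{lem:match}
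Let $Q$ be a quadratic form on $\R^{2kd}$, depending on $(x,y)$, with $\E[e^{|Q(h)|/K}]\le2$ whenever $\|h\|_\theta=1$. For $0<\epsilon\le1$, conditionally on the graph,
\[
\Pr\Big[\sup_{\|h\|_\theta=1}\big|\hE[Q(h)]-\E[Q(h)]\big|>\epsilon K\Big]\le2\cdot9^{2kd}\exp\Big(-\frac{\epsilon^2m}{32\Delta}\Big).
\]
\end{lemma}
\begin{proof}
Fix $h$ with $\|h\|_\theta=1$. Let $X=Q(h)/K$, and let $Z_\ell$ be the value of $X-\E[X]$ on edge $\ell$. For $|\tau|\le1$, the power series gives $e^{\tau X}\le1+\tau X+\tau^2(e^{|X|}-1)$. Hence $\E[e^{\tau X}]\le e^{\tau\E[X]+\tau^2}$, that is, $\E[e^{\tau Z_\ell}]\le e^{\tau^2}$.

Each edge meets fewer than $q:=2\Delta$ others, so greedy coloring splits the edges into $q$ matchings $\mathcal M_1,\dots,\mathcal M_q$, some possibly empty. Within a matching the $Z_\ell$ are independent. By H\"older's inequality,
\[
\E\Big[\exp\Big(\frac\tau q\sum_{\ell=1}^mZ_\ell\Big)\Big]
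\le\prod_{j=1}^q\E\Big[\exp\Big(\tau\sum_{\ell\in\mathcal M_j}Z_\ell\Big)\Big]^{1/q}
\le e^{\tau^2m/q}.
\]
Markov's inequality with $\tau=\pm\epsilon/4$ gives $\Pr[|\sum_\ell Z_\ell|>\epsilon m/2]\le2e^{-\epsilon^2m/(16q)}$. Take a union bound over the set $\mathcal T$ of Fact~\ref{fact:net}, for the norm $\|\cdot\|_\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\mu,K$ from Lemma~\ref{lem:pop}. By \eqref{eq:two} and $s\le e^s-1$, we have $\mu\le\E[Q_\theta(h)]\le K$ when $\|h\|_\theta=1$. Set
\[
\epsilon=\frac{\mu}{2K},\qquad L=32\,\epsilon^{-2}\log\big(4\cdot9^{2kd}d^{\,t}\big)\lesssim\kappa^2(d+t\log d).
\]
For any graph with $\Delta\le m/L$, Lemma~\ref{lem:match} shows that, with conditional probability at least $1-d^{-t}/2$,
\[
\tfrac12\mu\|h\|_\theta^2\le\hE[Q_\theta(h)]\le2K\|h\|_\theta^2\qquad\text{for all }h.
\]
By \eqref{eq:norms}, this is the conclusion of the theorem.

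It remains to show that $\Pr[\Delta>m/L]\le d^{-t}/2$. Let $n=\min\{n_1,n_2\}$. If $t\log d\le d$, then $L\lesssim\kappa^2d$, so \eqref{eq:hyp} gives $n\ge e^2L$ and $m/L\gtrsim\kappa t\log d$. Otherwise $L\lesssim\kappa^2t\log d$, so \eqref{eq:hyp} gives $n\ge edL$ and $m/L\gtrsim\kappa t$. Since $\log(4eLd^{\,t})\lesssim\kappa t\log d$, sufficiently large factors in \eqref{eq:hyp} ensure in both cases that
\begin{equation}\label{eq:deg}
\Big(\frac mL-1\Big)\log\frac n{eL}\ \ge\ \log\big(4eLd^{\,t}\big).
\end{equation}
Put $j=\lceil m/L\rceil$, so that $\binom mj\le(em/j)^j\le(eL)^j$. By a union bound and \eqref{eq:deg}, the probability that some user has degree at least $j$ is at most
\[
n_1\binom mj n_1^{-j}\le eL\Big(\frac{eL}{n}\Big)^{j-1}\le\frac{d^{-t}}4 .
\]
The same bound holds for the items.
\end{proof}

\subsection{Local Linear Convergence}
\begin{proof}[Proof of Theorem~\ref{thm:gd}]
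Let $\theta_s=\theta^*+s(\theta-\theta^*)$ and $H=\int_0^1\nabla^2f_\Omega(\theta_s)\,\mathrm ds$. Since $\nabla f_\Omega(\theta^*)=0$, we have $\theta^+-\theta^*=(I-H/M_u)(\theta-\theta^*)$. So it suffices to show that $M_lI\preceq H\preceq M_uI$.

If $\|u-\tilde u\|\le1/2$, then $\alpha^2+\|a-\alpha\tilde u\|^2\le2(\alpha^2+\|a-\alpha u\|^2)$. Hence $\|h\|_{\theta_s}^2$ and $\|h\|_\theta^2$ are within a factor $2$ of each other. Apply Lemma~\ref{lem:pop} at each $\theta_s$ and use Jensen's inequality. The form $\bar Q=\int_0^1Q_{\theta_s}\,\mathrm ds$ then satisfies \eqref{eq:two} with $\mu/2$ and $2K$ in place of $\mu$ and $K$. The proof of Theorem~\ref{thm:main} used only \eqref{eq:two} about the form $Q_\theta$, so it applies to $h^\top Hh=\hE[\bar Q(h)]$. The values $M_l=\mu/(20\kappa^2)$ and $M_u=4K$ serve for both theorems.
\end{proof}

\section{Counterexample for Very Small Failure Probabilities}\label{app:counter}
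\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Take $h=(e_2,0)$, and write $s=e_1^\top x$, $\zeta=e_2^\top x$, $w=e_1^\top y$ and $z=(1+\rho)s$. Then
\[
Q_\theta(h)=\big[\phi'(z)^2+(\phi(z)-\phi(s))\phi''(z)\big]\,\phi(w)^2\zeta^2 ,
\]
which is at most $3\zeta^2$ because $|\phi''|\le1$. Let $J=[3/\rho,4/\rho]$. For $s\in J$, concavity of $\phi$ on $[0,\infty)$ gives $\phi(z)-\phi(s)\ge\rho s\,\phi'(z)\ge3\phi'(z)$. Also $\phi''(z)\le-\phi'(z)/2$, because $z\ge3$ and $\phi''/\phi'$ equals $1-2\phi$ for the sigmoid and $-2\phi$ for tanh. So the bracket is at most $-\phi'(z)^2/2$. Hence there is $\gamma=\gamma(\rho)>0$ such that $Q_\theta(h)\le-\gamma\zeta^2$ whenever $s,w\in J$.

Let $j=\lceil\sqrt{m/\log m}\,\rceil$ and $R=7m/(\gamma j)$, and recall that $n_1=n_2=m$. Consider three events.
\begin{enumerate}
\item[(I)] The first $j$ draws are all (user $1$, item $1$), and no other draw involves user $1$. This has probability $m^{-2j}(1-1/m)^{m-j}\ge m^{-2j}/e$.
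\item[(II)] User $1$ has $s\in J$ and $\zeta^2\ge R$, and item $1$ has $w\in J$. This has probability at least $c_\rho e^{-R}$, where $c_\rho>0$ depends only on $\rho$.
\item[(III)] The sum of $\zeta^2$ over the last $m-j$ draws is at most $2m$. Given any draws satisfying (I), this event is independent of (II), and by Markov's inequality it has probability at least $1/2$.
\end{enumerate}
When all three occur, $m\,\hE[Q_\theta(h)]\le-j\gamma R+6m<0$. The Hessian therefore has a negative eigenvalue with probability at least $\exp(-C_\rho\sqrt{m\log m})$, where $C_\rho$ depends only on $\rho$. For large $d$ we have $\sqrt{m\log m}\le\sqrt{3C_0B}\,d\log^2d$, while $d^{-t}=\exp(-Bd\log^2d)$. Any $B>3C_0C_\rho^2$ proves the proposition.
\end{proof}

\end{document}
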